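\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\par\noindent\textit{Proof.}}{\hfill$\Diamond$\par\medskip}

\newcommand{\Inv}{\mathrm{Inv}}
\newcommand{\InvWin}{\mathrm{InvWin}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\De}{\mathcal{D}}
\newcommand{\Br}{\mathcal{B}}
\newcommand{\Wone}{\ensuremath{\mathrm{W}[1]}}
\newcommand{\LS}[1]{\textup{\textsc{$#1$-Local $\mu$-BNSL}}}

\begin{document}

\title{Ordering-Based Local Search for Bayesian Networks:\\ A Dichotomy for Additive Structural Constraints\\ beyond Branchings}
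\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Bayesian Network Structure Learning (BNSL), an optimal network is easy to find once its topological ordering is known. This motivates local search on orderings. Grüttemeier, Komusiewicz, and Morawietz showed that all orderings within inversion distance~$r$ can be searched in randomized FPT time, even under a structural constraint, provided that the constraint bounds a sum of parent set weights. We prove a converse. Consider any constraint~$\mu(D)\le k$ where the cost~$\mu(D)\in\mathbb{N}_0\cup\{\infty\}$ is invariant under isomorphism, is additive over disjoint unions, vanishes on a single vertex, and stays finite when passing to subgraphs. If~$\mu$ permits a vertex with two parents and is not a sum of parent set weights, then local search is \Wone-hard for the parameter~$r$. For the inversion-window distance, it is NP-hard at constant radius.

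We also study when even the evaluation of one ordering is hard. Among the classes of DAGs closed under subgraphs, disjoint unions, and Markov equivalence, this task is polynomial-time solvable for in-degree bounds and for branchings of bounded degree, and NP-hard for all others. It is also NP-hard for every nonzero cost as above that permits two parents and depends only on the moralized graph. All results concern arbitrary, explicitly listed parent scores.
\end{abstract}

\section{Introduction}

The structure of a Bayesian network is a directed acyclic graph (DAG) on a set of variables. In score-based structure learning, each variable comes with a list of potential parent sets and their scores, and the goal is a DAG of maximum total score. This problem, called BNSL, is NP-hard~\cite{C96}. It becomes easy when a topological ordering is prescribed, because each variable can then take its best parent set among its predecessors. Many heuristics therefore search the space of orderings~\cite{TK05}.

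In applications, the network is often required to satisfy a structural constraint, for example to make inference tractable. Such constraints have largely been analyzed one at a time. Learning is NP-hard for polytrees~\cite{D99}, for paths~\cite{M01}, and under bounds on the treewidth~\cite{KP13} or the vertex cover number~\cite{KP15} of the moralized graph. Grüttemeier and Komusiewicz~\cite{GK22} treat a range of further sparsity measures, and Harviainen et al.~\cite{HSS26} give recent algorithms for polytrees. Orderings are also used in heuristics for constrained learning~\cite{SCCZ16}.

Parameterized local search for BNSL was studied by Ordyniak and Szeider~\cite{OS13} for arc modifications and by Grüttemeier, Komusiewicz, and Morawietz~\cite{GKM} for orderings. The latter work finds the best network whose ordering is within~$r$ inversions of a given one in randomized time~$2^{\Oh(\sqrt r\log r)}\cdot\poly(|I|)$, where~$|I|$ is the input size. It obtains the same bound for the inversion-window distance, which allows~$r$ inversions in each of many disjoint windows. Both algorithms can handle a budget on a sum of parent set weights. That work also observes that the approach fails for four constraints on the moralized graph, since these are NP-hard even when the ordering is known. This leaves the reach of the method open: which structural constraints admit efficient local search on orderings?

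\paragraph{Our Results.}
We study constraints~$\mu(D)\le k$ for an arbitrary fixed \emph{cost function}~$\mu$. A cost function takes values in~$\mathbb{N}_0\cup\{\infty\}$, is invariant under isomorphism, adds up over disjoint unions, and vanishes on a single vertex. Moreover, subgraphs of a DAG of finite cost must have finite cost. This includes all concrete constraints considered in~\cite{GKM}, with treewidth bounded by a constant. It also includes membership in any class of DAGs closed under subgraphs and disjoint unions. We prove the following.
\begin{enumerate}
\item If~$\mu$ permits a vertex with two parents and is not a sum of parent set weights, then local search is \Wone-hard for the inversions distance with parameter~$r$. For the inversion-window distance it is NP-hard with~$r=55$ (Theorem~\ref{thm:main}). Thus, beyond branchings, the framework of~\cite{GKM} already contains every cost function for which its goal can be achieved, unless~$\mathrm{FPT}=\Wone$.
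\item Let~$\Cl$ be a class of DAGs closed under subgraphs, disjoint unions, and Markov equivalence. Learning an optimal member of~$\Cl$ with a \emph{known} ordering takes polynomial time if~$\Cl$ is given by an in-degree bound or consists of the branchings of degree at most~$b$. For every other such class it is NP-hard (Theorem~\ref{thm:markov}). The branchings of degree at most~$b\ge 2$ show that being able to evaluate one ordering does not suffice for FPT local search.
\item Learning with a known ordering is NP-hard for \emph{every} nonzero cost function that permits two parents and depends only on the moralized graph (Theorem~\ref{thm:moral}).
\end{enumerate}
The lower bounds also hold for \emph{permissive} local search~\cite{MS11}, where the algorithm may return any better network, however distant. Hence, they cannot be avoided by passing to a larger neighborhood. As in~\cite{GKM}, parent scores are arbitrary and listed explicitly. We make no claim about scores computed from data.

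The statements are in the spirit of the theorem of Lewis and Yannakakis on vertex deletion problems~\cite{LY80}. To prove them, we offer a DAG a list of additional sinks at certain prices and record which ones it takes. If an elementary change of the DAG alters three of these decisions, then we can copy a truth value and obtain hardness. This step follows an idea of Feder~\cite{F01} for Boolean constraints that are not delta-matroids; see also~\cite{KKR19}. The use of prices is inspired by the theory of gross substitutes~\cite{KC82}. Our main contribution is to find such a change in a cost function about which almost nothing is known.

\section{Preliminaries}

\paragraph{Notation.}
For a DAG~$D$, we let~$V(D)$ be its vertex set and~$P^D_v$ the parent set of~$v$. We write~$v\leftarrow P$ to say that~$v$ has parent set~$P$. The parents of~$v$ are \emph{private} if they are sources and have no other child. For~$Q\subseteq V(D)$, the DAG~$D+Q$ results from adding a new sink with parent set~$Q$. Disjoint union is denoted by~$\sqcup$. A \emph{$p$-set} is a set of size~$p$.

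Classes of DAGs are always closed under isomorphism and contain the single vertex. For~$\Delta\in\mathbb{N}_0\cup\{\infty\}$, let~$\De_\Delta$ be the class of DAGs with in-degree at most~$\Delta$. The members of~$\De_1$ are the \emph{branchings}. For an integer~$b\geq 1$, let~$\Br_b$ be the class of branchings in which every vertex has at most~$b$ neighbors. The members of~$\Br_1$ are the \emph{matchings}.

\paragraph{Moralization and Markov Equivalence.}
The \emph{skeleton} of a DAG is its underlying undirected graph. A \emph{v-structure} is a vertex together with two nonadjacent parents. The \emph{moralized graph} is the skeleton with every parent set turned into a clique. Two DAGs are \emph{Markov equivalent} if they have the same skeleton and the same v-structures~\cite{VP90}. Equivalent DAGs have the same moralized graph. An arc~$(u,v)$ is \emph{covered} if~$P_v^D=P_u^D\cup\{u\}$. Reversing a covered arc yields an equivalent DAG~\cite{C95}.

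\paragraph{Orderings.}
For orderings~$\tau$ and~$\tau'$ of one set, $\Inv(\tau,\tau')$ is the least number of exchanges of consecutive elements that turn~$\tau$ into~$\tau'$. We have~$\InvWin(\tau,\tau')\le r$ if the positions can be cut into intervals such that~$\tau'$ arises from~$\tau$ by at most~$r$ such exchanges inside each interval. Of a general distance~$d$ we only require~$d(\tau,\tau)=0$.

\paragraph{Parameterized Complexity.}
Running times~$f(r)\cdot\poly(|I|)$ and~$|I|^{f(r)}$ define the classes FPT and XP, respectively. In \textsc{Multicolored Clique}, the vertices of a graph are partitioned into independent sets~$V_1,\dots,V_q$ with~$q\ge2$, and one asks for a clique of size~$q$. This problem is NP-hard, and it is \Wone-hard for the parameter~$q$~\cite{CFK15}. For matchings and matroids we refer to~\cite{S03}.

\section{Bayesian Network Structure Learning with Cost Functions}

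\begin{definition}
A \emph{cost function} assigns a value~$\mu(D)\in\mathbb{N}_0\cup\{\infty\}$ to every DAG~$D$ such that
\begin{enumerate}[\normalfont(C1)]
\item isomorphic DAGs have equal cost, and a single vertex has cost~$0$,
\item $\mu(D\sqcup D')=\mu(D)+\mu(D')$, and
\item every subgraph of a DAG of finite cost has finite cost.
\end{enumerate}
\end{definition}

A DAG of finite cost is \emph{admissible}. We let~$\Cl_\mu$ be the class of admissible DAGs and~$\Delta_\mu$ the supremum of their in-degrees. We say that~$\mu$ \emph{permits two parents} if~$\Delta_\mu\ge2$. Our lower bounds do not need~$\mu$ to be monotone or even computable.

Examples are the number of edges, the vertex cover number, the dissociation number, and the feedback edge number of the skeleton or of the moralized graph. Others are the number of v-structures and the number of ancestor--descendant pairs. A class~$\Cl$ closed under subgraphs and disjoint unions is represented by its \emph{indicator}, which is~$0$ on~$\Cl$ and~$\infty$ elsewhere. This covers polytrees, planar networks, and fixed bounds on treewidth, degree, or depth.

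Let~$g(j)$ be the cost of the DAG consisting of one vertex and its~$j$ private parents. We call~$\mu$ \emph{modular} if
\[
\mu(D)=\sum_{v\in V(D)} g(|P^D_v|)\qquad\text{for every DAG } D.
\]
These are exactly the cost functions that are sums of parent set weights, with weight zero for the empty set. Indeed, the DAG whose only nonempty parent set is~$v\leftarrow P$ shows that the weight of~$P$ must be~$g(|P|)$.

\emph{Local scores} for a vertex set~$N$ list, for every~$v\in N$, some subsets of~$N\setminus\{v\}$, including~$\emptyset$, each with a score in~$\mathbb{N}_0$. A \emph{network} is a DAG on~$N$ that uses only listed parent sets. Its \emph{score} is the sum of their scores. For fixed~$\mu$ and~$d$ we consider the following problem.

\begin{center}
\begin{minipage}{.9\linewidth}
\LS{d}\\
\textbf{Input}: A vertex set~$N$, local scores, an ordering~$\tau$ of~$N$, and~$t,k,r\in\mathbb{N}_0$, with~$k$ in unary.\\
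\textbf{Question}: Does some network~$D$ with score at least~$t$ and~$\mu(D)\le k$ have a topological ordering~$\tau'$ with~$d(\tau,\tau')\le r$?
\end{minipage}
\end{center}

A network of cost at most~$k$ is \emph{feasible}. For modular~$\mu$, one can discard all parent sets of weight above~$k$ and apply the algorithms of Grüttemeier et al.

\begin{theorem}[\cite{GKM}]\label{thm:gkm}
Let~$\mu$ be modular, with~$g(j)$ computable in time polynomial in~$j$. Then \LS{\Inv} and \LS{\InvWin} can be solved in~$2^{\Oh(\sqrt r\log r)}\cdot\poly(|I|)$ time by randomized algorithms with success probability at least~$1-1/e$.
\end{theorem}

One further family of classes allows us to evaluate an ordering efficiently.

\begin{proposition}\label{prop:degree}
Let~$\mu$ be the indicator of~$\Br_b$. Then \LS{\Inv} can be solved in~$|N|^{r}\cdot\poly(|I|)$ time.
\end{proposition}
\begin{proof}
We try the at most~$|N|^r$ orderings~$\tau'$ with~$\Inv(\tau,\tau')\le r$. For each of them, create nodes~$v_1,\dots,v_b$ for every vertex~$v$. Whenever~$\{u\}$ is listed for~$v$ and~$u$ precedes~$v$ in~$\tau'$, join~$v_1$ to all of~$u_1,\dots,u_b$. These edges represent the arc~$(u,v)$. Their weight is the score of~$v\leftarrow\{u\}$ minus the score of~$v\leftarrow\emptyset$.

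Every matching in this graph represents a network in~$\Br_b$ that respects~$\tau'$. Conversely, every such network is represented by a matching: the incoming arc of~$v$, if there is one, uses~$v_1$, and the outgoing arcs use the remaining nodes of~$v$. It thus suffices to compute a maximum-weight matching.
\end{proof}

For~$b=1$, local search is unnecessary, since a globally optimal network is a maximum-weight matching.

\section{Hardness of Local Search via Switches}

In this section we identify a finite object whose existence makes local search hard. We fix a cost function~$\mu$.

Let~$G$ be an admissible DAG. Consider a sequence~$Q_1,\dots,Q_h$ of nonempty subsets of~$V(G)$, called \emph{ports}, with rational \emph{prices}~$w_1,\dots,w_h$. The same set may occur several times. For~$X\subseteq\{1,\dots,h\}$, let~$G+X$ result from adding a new sink with parent set~$Q_i$ for each~$i\in X$, and let~$w(X):=\sum_{i\in X}w_i$. If a unique set~$X$ maximizes
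\[
w(X)-\mu(G+X),
\]
then we call it the \emph{response} of~$G$. Prices are \emph{generic} if~$w(X)-w(X')\notin\mathbb{Z}$ for all~$X\ne X'$. For generic prices, every admissible DAG has a response. Any prices become generic after an arbitrarily small perturbation.

Let~$G_0\neq G_1$ be admissible DAGs on the same vertex set. A \emph{hybrid} is a DAG in which every vertex has its parent set from~$G_0$ or from~$G_1$. We call~$G_0$ and~$G_1$ \emph{$c$-adjacent} if
\begin{itemize}
\item their parent sets can be given rational scores such that~$G_0$ and~$G_1$ have equal score and every other hybrid has a smaller score, and
\item they have topological orderings at inversions distance at most~$c$.
\end{itemize}
If~$G_0$ and~$G_1$ differ in the parent set of exactly one vertex~$v$, then they are $0$-adjacent. There is no other hybrid. Moreover, a simple cycle in their union would use at most one arc into~$v$ and would thus lie in~$G_0$ or in~$G_1$. Hence the union is acyclic and there is a common topological ordering.

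\begin{definition}
A \emph{$c$-switch} consists of two $c$-adjacent DAGs together with ports and prices such that both responses exist and differ in at least three ports.
\end{definition}

\begin{proposition}\label{prop:reduction}
Suppose that~$\mu$ has a $c$-switch. From an instance of \textsc{Multicolored Clique}, one can compute in polynomial time a vertex set, local scores, a unary budget~$k$, and a feasible network~$D^\circ$ with a topological ordering~$\tau$ such that the following holds.
\begin{enumerate}[\normalfont(a)]
\item If there is no clique of size~$q$, then no feasible network has a higher score than~$D^\circ$.
\item Otherwise, some feasible network with a higher score than~$D^\circ$ has a topological ordering~$\tau'$ with~$\Inv(\tau,\tau')\le 2cq^3$ and~$\InvWin(\tau,\tau')\le c$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Intuition.} A sink that chooses among ports of different gadgets forces exactly one of these ports to be used. It does not connect the gadgets in the resulting DAG. By additivity, we therefore only need to know~$\mu$ on one gadget.

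\textit{The formula.} We use Boolean variables~$y_0$, $y_v$ for each vertex~$v$, and~$y_e$ for each edge~$e$ of the input graph. The clauses are
\begin{align*}
&\{y_0\}\cup\{y_v\mid v\in V_i\} &&\text{for each } i,\\
&\{\neg y_v\}\cup\{y_e\mid e\text{ joins $v$ to } V_j\} &&\text{for each } v\in V_i\text{ and } j\ne i.
\end{align*}
A \emph{solution} makes exactly one literal of each clause true. If~$y_0$ is true, then all other variables are false. We call this the \emph{trivial} solution. If~$y_0$ is false, then one vertex is selected in each~$V_i$, each selected vertex has a selected edge to every other set~$V_j$, and both ends of a selected edge are selected. Thus, the nontrivial solutions correspond to the cliques of size~$q$. Each differs from the trivial solution in~$1+q+\binom q2\le q^2$ variables. Every literal occurs at most~$q$ times.

\textit{The gadget.} Let the switch consist of~$G_0$ and~$G_1$, with responses~$X_0$ and~$X_1$ that differ in the ports~$1$, $2$, and~$3$. Each vertex lists its parent sets in~$G_0$ and~$G_1$. For now, we allow rational scores and lists without~$\emptyset$.

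A \emph{configuration} is a hybrid~$G$ together with a set~$X$ of ports, which we call \emph{used}. Its \emph{value} is the score of~$G$ plus~$w(X)-\mu(G+X)$. Take the scores from the definition of adjacency and multiply them by a constant~$\Lambda$. Then choose a vertex whose two parent sets differ, and shift the score of one of them so that~$(G_0,X_0)$ and~$(G_1,X_1)$ have the same value~$\beta$. The shift does not depend on~$\Lambda$. For large~$\Lambda$, every other configuration therefore has value less than~$\beta$. We call these two configurations the \emph{states} of the gadget.

\textit{Construction.} For each variable we take~$2q$ copies~$S_1,\dots,S_{2q}$ of the gadget. Let~$L$ be the total number of copies. A \emph{connector} is a new vertex whose list consists of ports from distinct copies, with their prices as scores. We add the following connectors.
\begin{itemize}
\item For each variable and each~$i<2q$, one connector lists port~$1$ of~$S_i$ and of~$S_{i+1}$ if~$i$ is odd, and port~$2$ of both copies if~$i$ is even.
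\item For each clause, one connector lists one port per literal. This is port~$3$ of an odd-numbered copy of the variable for a positive literal, and port~$3$ of an even-numbered copy for a negative literal. Different occurrences use different copies.
\item Each remaining port gets its own connector, which also lists~$\emptyset$ with score~$0$.
\end{itemize}
Every port now belongs to exactly one connector. We set
\[
k:=\tfrac L2\bigl(\mu(G_0+X_0)+\mu(G_1+X_1)\bigr).
\]

\textit{Correctness.} Up to isolated vertices, a network~$D$ is a disjoint union of one configuration per copy. By~(C2), its score minus~$\mu(D)$ is the sum of their values. Hence, a feasible network has score at most~$k+L\beta$, and equality requires every copy to be in a state.

Suppose that every copy is in a state. The first kind of connector forces the states to alternate along~$S_1,\dots,S_{2q}$. Port~$3$ is thus used either in exactly the odd copies or in exactly the even copies of a variable. Call the variable true in the first case. The clause connectors show that this assignment is a solution. Conversely, each solution gives a network in which half of the copies are in each state. This network has cost~$k$ and score~$k+L\beta$.

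Let~$D^\circ$ be the network of the trivial solution. Multiply all scores by a positive constant to make them even integers, and let~$s$ be the new score of~$D^\circ$. In the connector of the clause~$\{y_0\}\cup\{y_v\mid v\in V_1\}$, add~$1$ to the score of the port of each~$y_v$. Now~$D^\circ$ has score~$s$, the networks of cliques have score~$s+1$, and all other feasible networks have score at most~$s-1$.

To obtain proper local scores, add to every score an integer that exceeds twice the sum of the absolute values of all scores. Then insert~$\emptyset$ with score~$0$ into all lists that lack it. All scores are now nonnegative, and a network that uses an inserted set is worse than~$D^\circ$. This proves~(a).

For~(b), fix topological orderings of~$G_0$ and~$G_1$ at distance at most~$c$. For each solution, arrange the copies in one fixed sequence, order each copy according to its state, and put the connectors last. This gives~$\tau$ for the trivial solution and~$\tau'$ for a clique. They differ only inside at most~$2q\cdot q^2$ copies, by at most~$c$ inversions in each.

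\textit{Running Time.} The switch is a fixed finite object. Hence, the size of the instance and all its numbers are polynomially bounded.
\end{proof}

Let~$t$ exceed the score of~$D^\circ$ by one. Then a $c$-switch makes \LS{\Inv} \Wone-hard for~$r$ and makes \LS{\InvWin} NP-hard for~$r=c$. A $0$-switch makes \LS{d} NP-hard for~$r=0$ and every distance~$d$. Statement~(a) concerns all feasible networks. The same lower bounds thus apply to permissive algorithms, which must either return any feasible improvement of~$D^\circ$ or correctly report that none exists within radius~$r$.

We next record what follows when there is no $0$-switch.

\begin{lemma}\label{lem:stable}
Suppose that~$\mu$ has no $0$-switch. For all ports and generic prices, the following holds.
\begin{enumerate}[\normalfont(a)]
\item If two admissible DAGs differ only in the parent set of one vertex, then their responses differ in at most two ports.
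\item If an admissible DAG has~$j$ vertices that are not sources, then its response differs from that of the arcless DAG on the same vertices in at most~$2j$ ports.
\item Let the admissible DAG~$G$ arise from~$K\sqcup H$ by giving a source~$x$ of~$H$ a nonempty parent set~$P\subseteq V(K)$. Suppose that each port lies in~$K$ or in~$H$. Then the responses of~$G$ and of~$K$ differ in at most one of the ports in~$K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement~(a) holds since such DAGs are $0$-adjacent. For~(b), empty the parent sets one at a time and use~(C3) and~(a).

For~(c), suppose that the responses differ in~$\delta$ ports of~$K$. Add a disjoint copy~$K'$ of~$K$, with copies of its ports at the same prices, and let~$P'$ be the copy of~$P$. Compare~$x\leftarrow P$ with~$x\leftarrow P'$. Both DAGs are isomorphic to~$G\sqcup K$. By additivity, each has a response, composed of the responses of~$G$ and of~$K$. These two responses differ in~$\delta$ ports of~$K$ and in~$\delta$ ports of~$K'$. Since there is no $0$-switch, $2\delta\le2$.
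\end{proof}

The following special case will be used often. Process the ports in order, starting with~$G$. \emph{Accept} a port and add its sink if the DAG remains admissible, and \emph{reject} it otherwise. By~(C3), this \emph{greedy procedure} computes the lexicographically largest~$X$ for which~$G+X$ is admissible. Given finitely many DAGs, let~$M$ bound all finite costs that can arise. Choose generic prices with~$w_i>M+\sum_{j>i}w_j$ for all~$i$. Then the responses are the greedy outcomes. Thus, Lemma~\ref{lem:stable} applies to greedy outcomes, and greedy outcomes can be used to define switches.

\section{Parameterized Local Search for Inversions and Inversion-Window Distance}

In this section we prove the converse of Theorem~\ref{thm:gkm}. We first treat cost functions that forbid nothing except large parent sets.

\begin{proposition}\label{prop:finite}
If~$\Cl_\mu=\De_\Delta$ for some~$2\le\Delta\le\infty$, then~$\mu$ is modular or has a $55$-switch.
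\end{proposition}

\begin{proof}
We may assume that there is no $0$-switch. For an admissible DAG~$G$ and a set~$Q\subseteq V(G)$ with~$1\le|Q|\le\Delta$, define the \emph{marginal cost}
\[
\partial_Q(G):=\mu(G+Q)-\mu(G).
\]

\textit{Case 1: $\partial_Q(G+P)=\partial_Q(G)$ for all admissible~$G$ and all such sets~$P,Q\subseteq V(G)$.} Then each further sink with parent set~$Q$ costs exactly~$\partial_Q(G)$. In the arcless DAG on~$V(G)$, each costs~$g(|Q|)$. Suppose that these numbers differ. Take~$2|V(G)|+1$ ports equal to~$Q$, with generic prices strictly between the two numbers. One response contains all ports and the other contains none, contradicting Lemma~\ref{lem:stable}(b).

Hence~$\partial_Q(G)=g(|Q|)$ always holds. Every DAG can be built by adding sinks, so the formula for modularity holds for admissible DAGs. For all other DAGs, both of its sides are infinite.

\textit{Case 2: $\partial_Q(G+P)\ne\partial_Q(G)$ for some~$G$, $P$, and~$Q$.} Intuitively, the port~$Q$ detects the sink on~$P$. We tie six such sinks together so that acyclicity detaches all of them at once. Tying them together may disturb the detectors, but by Lemma~\ref{lem:stable}(c) at least half of them keep working.

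Take six disjoint copies~$(G^i,P^i,Q^i)$ of~$(G,P,Q)$. Let~$A$ be obtained by adding eleven \emph{tree vertices}
\begin{align*}
u_i&\leftarrow P^i\quad(1\le i\le6), & x_j&\leftarrow\{u_{2j-1},u_{2j}\}\quad(1\le j\le 3),\\
y&\leftarrow\{x_1,x_2\}, & z&\leftarrow\{y,x_3\}.
\end{align*}
Let~$B$ arise from~$A$ by deleting the arcs from each~$P^i$ to~$u_i$ and reversing the ten arcs between tree vertices. Both DAGs are admissible since~$\Delta\ge2$.

We check that~$A$ and~$B$ are $55$-adjacent. They differ exactly at the tree vertices. If a tree vertex other than~$z$ has its $B$-parent set in a hybrid, then so does its child in~$A$, as otherwise the two would form a cycle. Thus, $z$ has its $B$-parent set in every hybrid except~$A$. Give score~$-10$ to the $B$-parent set of~$z$, score~$1$ to those of the other ten tree vertices, and score~$0$ to all remaining parent sets. Then~$A$ and~$B$ have score~$0$ and all other hybrids have negative score. Next, take a topological ordering of~$A$ that ends with the tree vertices. Reversing this suffix takes~$\binom{11}2=55$ inversions and yields a topological ordering of~$B$.

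As ports we use~$Q^1,\dots,Q^6$, with generic prices strictly between~$\partial_Q(G)$ and~$\partial_Q(G+P)$. The DAGs~$G^i$ and~$G^i+P^i$ then respond to~$Q^i$ in opposite ways. By additivity, $B$ responds to each~$Q^i$ as~$G^i$ does. For~$j\in\{1,2,3\}$, apply Lemma~\ref{lem:stable}(c) to~$A$ with~$x:=x_j$ and
\[
K:=(G^{2j-1}+P^{2j-1})\sqcup(G^{2j}+P^{2j}),
\]
where the two added sinks are~$u_{2j-1}$ and~$u_{2j}$, and~$H$ is the rest of~$A$. It follows that~$A$ responds to~$Q^i$ as~$G^i+P^i$ does for at least one~$i\in\{2j-1,2j\}$. Hence, the responses of~$A$ and~$B$ differ in at least three ports.
\end{proof}

If further DAGs are forbidden, then~$A$ and~$B$ may be inadmissible, and we need a different switch. We first determine what a forbidden structure must look like.

\begin{lemma}\label{lem:capacity}
Suppose that~$\mu$ has no $0$-switch and that~$\Cl_\mu\ne\De_{\Delta_\mu}$. Let~$p$ be the smallest size of a set~$Q$ such that~$G+Q$ is inadmissible for some admissible~$G$.
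\begin{enumerate}[\normalfont(a)]
\item We have~$1\le p\le\Delta_\mu$. There is a largest integer~$m$ such that the DAG formed by~$p$ sources and~$m$ common children is admissible, and~$m\ge1$.
\item If~$p=1$, then~$\Delta_\mu=1$.
\item If~$G$ is admissible and the $p$-set~$Q\subseteq V(G)$ contains an isolated vertex of~$G$, then~$G+Q$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Build an inadmissible member of~$\De_{\Delta_\mu}$ by adding sinks. The first inadmissible step shows that~$p$ exists and~$p\le\Delta_\mu$. Isolated vertices cost nothing, so~$p\ge1$. Take~$G$ and~$Q$ as in the definition of~$p$. The DAG~$G$ rejects any number of ports equal to~$Q$. By Lemma~\ref{lem:stable}(b), the arcless DAG accepts at most~$2|V(G)|$ of them. Hence~$m$ exists, and~$m\ge1$ since~$p\le\Delta_\mu$.

(b) Suppose that~$p=1$ and~$\Delta_\mu\ge2$. Two isolated vertices~$a$ and~$a'$ accept~$m$ ports~$\{a\}$ and~$m$ ports~$\{a'\}$. After adding a sink with parent set~$\{a,a'\}$, a port of each kind is rejected. This contradicts Lemma~\ref{lem:stable}(c), with~$H$ a single vertex.

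(c) Fix an infinite set of vertices. Call a finite family of $p$-sets \emph{independent} if adding one sink per member to the arcless DAG on their union gives an admissible DAG.

\begin{claim}\label{cl:matroid}
The independent families satisfy the matroid axioms.
\end{claim}
\begin{claimproof}
Subfamilies of independent families are independent by~(C3). Let~$I$ and~$I'$ be independent with~$|I|<|I'|$. Use the members of~$I'\setminus I$ as ports. The DAG with the sinks of~$I\cap I'$ accepts all of them. Now add the sinks of~$I\setminus I'$ one at a time. By Lemma~\ref{lem:stable}(c), each addition changes the greedy outcome in at most one port. Since~$|I\setminus I'|<|I'\setminus I|$, some port~$Q$ is accepted in the end. Then~$I\cup\{Q\}$ is independent.
\end{claimproof}

A \emph{sunflower with kernel~$J$} is a family of $p$-sets that contain~$J$ and are pairwise disjoint outside~$J$. For~$|J|<p$, its independence depends only on~$|J|$ and on its number of members.

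\begin{claim}\label{cl:sunflower}
Every finite sunflower with a kernel of size less than~$p$ is independent.
\end{claim}
\begin{claimproof}
Otherwise, let~$j<p$ be the least kernel size for which this fails. By additivity, $j\ge1$. Let~$s\ge1$ be the largest size of an independent sunflower with kernel size~$j$.

Let~$Y$ be a sunflower with~$s$ members and a kernel~$J$ of size~$j$. Then~$Y$ spans every $p$-set~$Q\supseteq J$ in the matroid. To see this, choose another such sunflower~$Y'$ whose members meet~$Q$ and the members of~$Y$ only in~$J$. By the maximality of~$s$, the family~$Y$ spans every member of~$Y'$, and~$Y'$ spans~$Q$.

Fix a $(j-1)$-set~$J_0$ and distinct vertices~$a_1,\dots,a_s\notin J_0$. Let~$Z$ be the family of all $p$-sets that contain~$J_0$ and some~$a_i$. By the previous paragraph, $Z$ has rank at most~$s^2$. For each vertex~$a\notin J_0\cup\{a_1,\dots,a_s\}$, the family~$Z$ contains a sunflower with kernel~$J_0\cup\{a\}$ and~$s$ members: since~$j<p$, we can let the $i$th member contain~$a_i$. Thus, $Z$ spans every $p$-set that contains~$J_0$. However, by the minimality of~$j$, there are arbitrarily large independent sunflowers with kernel~$J_0$. This is a contradiction.
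\end{claimproof}

Finally, suppose that~$v\in Q$ is isolated in~$G$ and that~$G+Q$ is inadmissible. Add~$h:=2|V(G)|+1$ isolated vertices~$v_1,\dots,v_h$ to~$G$, and use the ports~$(Q\setminus\{v\})\cup\{v_i\}$. All of them are rejected. By Claim~\ref{cl:sunflower}, the arcless DAG accepts all of them. This contradicts Lemma~\ref{lem:stable}(b).
\end{proof}

In the situation of Lemma~\ref{lem:capacity}, a \emph{probe} on a $p$-set~$R$ is a group of~$m$ ports equal to~$R$, where no other port meets~$R$. A DAG in which the vertices of~$R$ are isolated accepts the whole probe. A DAG in which some vertex has parent set~$R$ does not.

\begin{proposition}\label{prop:infinite}
If~$\Cl_\mu$ is neither~$\De_{\Delta_\mu}$ nor the class of matchings, then~$\mu$ has a $1$-switch.
\end{proposition}

\begin{proof}
We may assume that there is no $0$-switch. Let~$p$ and~$m$ be as in Lemma~\ref{lem:capacity}. Consider a vertex~$v$ with a set~$R_v$ of~$p$ private parents, and let~$Q_v$ consist of~$v$ and~$p-1$ further, isolated vertices. Let~$m'\le m$ be the largest number of sinks with parent set~$Q_v$ that can be added while remaining admissible.

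We first show that~$m'\ge1$. For~$p\ge2$, this is Lemma~\ref{lem:capacity}(c). Suppose that~$p=1$ and~$m'=0$. Use~$m$ ports~$\{v\}$ and a probe on~$R_v$. Without the arc into~$v$, all ports are accepted. With it, at least~$m+1$ are rejected. Lemma~\ref{lem:stable}(a) gives~$m=1$. By Lemma~\ref{lem:capacity}(b), admissible DAGs then have in-degree and out-degree at most one, and they contain no directed path with two arcs. So~$\Cl_\mu$ is the class of matchings, which we excluded.

Let~$G$ be the disjoint union of the above DAG and a copy of it with~$u$, $R_u$, and~$Q_u$ in place of~$v$, $R_v$, and~$Q_v$. Obtain~$G_u$ from~$G$ by changing the parent set of~$u$ to~$Q_v$. Obtain~$G_v$ from~$G$ by changing the parent set of~$v$ to~$Q_u$. Both are admissible since~$m'\ge1$. Making both changes creates a cycle, so their only other hybrid is~$G$. Give score~$1$ to the two new parent sets and score~$0$ to all others, and put~$u$ and~$v$ last in the orderings. This shows that~$G_u$ and~$G_v$ are $1$-adjacent.

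We use four groups of ports, in this order: $m'$ ports~$Q_v$, then~$m'$ ports~$Q_u$, a probe on~$R_u$, and a probe on~$R_v$. The DAG~$G$ accepts the first two groups completely and neither probe completely. In~$G_u$, the vertex~$u$ already has parent set~$Q_v$, so a port of the first group is rejected. The third group is accepted completely. Thus, $G_u$ and~$G$ differ in the first and the third group. By Lemma~\ref{lem:stable}(a), they agree on the other two. In the same way, $G_v$ and~$G$ differ in exactly the second and the fourth group. Hence, $G_u$ and~$G_v$ differ in all four groups.
\end{proof}

We can now state the main result. Its assumption on~$\Cl_\mu$ holds in particular whenever~$\mu$ permits two parents.

\begin{theorem}\label{thm:main}
Let~$\mu$ be a cost function such that~$\Cl_\mu$ is neither the class of all branchings nor the class of matchings. If~$\mu$ is not modular, then \LS{\Inv} is \Wone-hard when parameterized by~$r$, and \LS{\InvWin} is NP-hard for~$r=55$.
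\end{theorem}
\begin{proof}
If~$\Cl_\mu\ne\De_{\Delta_\mu}$, then Proposition~\ref{prop:infinite} gives a $1$-switch. Otherwise, $\Delta_\mu=0$ would make~$\mu$ modular, and~$\Delta_\mu=1$ is excluded. So Proposition~\ref{prop:finite} gives a $55$-switch. In both cases, Proposition~\ref{prop:reduction} applies.
\end{proof}

\section{Limits of Ordering-Based Local Search}

Theorem~\ref{thm:main} leaves room for XP algorithms for the inversions distance, as in Proposition~\ref{prop:degree}. We now ask when already the evaluation of a single ordering is hard. This rules out efficient exact local search for every distance. Markov equivalent DAGs describe the same statistical model, so it is natural to consider classes closed under Markov equivalence. Every class defined through the skeleton or the moralized graph is of this kind.

\begin{proposition}\label{prop:markov}
Suppose that~$\Cl_\mu$ is closed under Markov equivalence and that~$\mu$ has no $0$-switch. Then~$\Cl_\mu=\De_{\Delta_\mu}$, or~$\Cl_\mu=\Br_b$ for some~$b$.
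\end{proposition}

\begin{proof}
Assume that~$\Cl_\mu\ne\De_{\Delta_\mu}$, and let~$p$ and~$m$ be as in Lemma~\ref{lem:capacity}. In this proof, ``can be added'' means that the result is admissible.

\textit{Notation.} Let~$G$ be admissible, let~$W\subseteq V(G)$ be a $(p-1)$-set, and let~$j\in\{0,p\}$. Add to~$G$ a new vertex~$v$ with~$j$ new private parents. Let~$\kappa_j(G,W)$ be the largest number of sinks with parent set~$W\cup\{v\}$ that can then be added. We have~$\kappa_p(G,W)\le\kappa_0(G,W)\le m$. Let~$\rho$ be the minimum of~$\kappa_p(G,W)$ over all~$G$ and~$W$.

The first claim says that~$v$ has room for~$\rho$ such children even if its parents are not private.

\begin{claim}\label{cl:extend}
Let~$Q,W\subseteq V(G)$ with~$|Q|=p$ and~$|W|=p-1$. Suppose that~$G+Q$ is admissible, and let~$v$ be its new sink. Then~$\rho$ sinks with parent set~$W\cup\{v\}$ can be added to~$G+Q$.
\end{claim}
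\begin{claimproof}
By~(C3), it suffices to prove this after enlarging~$G$. We add sinks with parent set~$Q$ to~$G$ until~$G+Q$ is admissible but~$G+Q+Q$ is not. This is possible since~$m$ is finite.

Add a vertex~$v$ and a new $p$-set~$R$ to~$G$, and compare~$v\leftarrow Q$ with~$v\leftarrow R$. We use one port~$Q$, then~$\rho$ ports~$W\cup\{v\}$, and then a probe on~$R$. With~$v\leftarrow R$, the first port is accepted by additivity. The next~$\rho$ ports are accepted since~$\kappa_p(G+Q,W)\ge\rho$. With~$v\leftarrow Q$, the first port is rejected. The outcomes also differ on the probe. By Lemma~\ref{lem:stable}(a), they agree on the~$\rho$ middle ports.
\end{claimproof}

\textit{Case 1: $p=1$.} By Lemma~\ref{lem:capacity}(b), all admissible DAGs are branchings. Here~$W=\emptyset$. The arc from a single private parent is covered, and reversing it turns the parent into a child. Hence~$\rho=m-1$. It follows that a source has at most~$m$ children and every other vertex has at most~$m-1$, so~$\Cl_\mu\subseteq\Br_m$.

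Conversely, start with a source and its~$m$ children. By Claim~\ref{cl:extend}, we can repeatedly give~$m-1$ children to any sink. Every connected member of~$\Br_m$ is a subgraph of a tree obtained in this way. Thus~$\Cl_\mu=\Br_m$.

\textit{Case 2: $p\ge2$.} We derive a contradiction. First, we show that private parents have no effect.

\begin{claim}\label{cl:private}
For all~$G$ and~$W$, we have~$\kappa_p(G,W)=\kappa_0(G,W)$.
\end{claim}
\begin{claimproof}
Let~$h:=\kappa_0(G,W)$. Add to~$G$ a source~$v$ and~$h$ sinks with parent set~$W\cup\{v\}$. Then add a set~$W'$ of~$p-1$ vertices one by one, each having~$v$ and the earlier vertices of~$W'$ as parents. These parent sets have size less than~$p$, so the DAG stays admissible.

The set~$W'\cup\{v\}$ is a clique with no arc entering it. Every acyclic reorientation of this clique therefore gives a Markov equivalent DAG. Reorient it so that~$v$ comes last, and delete the arcs inside~$W'$. This shows that the~$h$ sinks can still be added when~$v$ has the~$p-1$ private parents~$W'$.

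Suppose that~$\kappa_p(G,W)<h$. Add~$v$, $W'$, and a new $p$-set~$R$ to~$G$ as isolated vertices, and compare~$v\leftarrow W'$ with~$v\leftarrow R$. We use~$h$ ports~$W\cup\{v\}$, then one port~$W'\cup\{v\}$, and then a probe on~$R$. The first group is accepted completely with~$v\leftarrow W'$, but not with~$v\leftarrow R$. The outcomes also differ on the probe, so they agree on the middle port by Lemma~\ref{lem:stable}(a). With~$v\leftarrow R$, this port is accepted by Lemma~\ref{lem:capacity}(c), because~$W'$ is a nonempty set of isolated vertices.

Hence, there is an admissible DAG with~$v\leftarrow W'$, the~$h$ sinks, and a further sink~$u\leftarrow W'\cup\{v\}$. Reverse the covered arc~$(v,u)$ and delete the arcs from~$W'$ to~$u$. Now~$v$ has~$p$ private parents. This gives~$\kappa_p(G,W)\ge h$, a contradiction.
\end{claimproof}

By Claim~\ref{cl:private}, we can choose~$G$ and~$W$ with~$\kappa_0(G,W)=\rho$. Lemma~\ref{lem:capacity}(c) gives~$\rho\ge1$. Add to~$G$ an isolated vertex~$z$ and then a sink~$u\leftarrow W\cup\{z\}$. By Claim~\ref{cl:extend}, a sink~$v\leftarrow W\cup\{u\}$ can be added. Delete~$z$, so that~$u\leftarrow W$. By Claim~\ref{cl:extend} again, now with~$Q=W\cup\{u\}$, we can add~$\rho$ sinks with parent set~$W\cup\{v\}$.

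The arc~$(u,v)$ is covered. After reversing it, $u$ is one more sink with parent set~$W\cup\{v\}$. Deleting the arcs from~$W$ to~$v$ shows that~$\kappa_0(G,W)\ge\rho+1$. This contradicts the choice of~$G$ and~$W$.
\end{proof}

\begin{theorem}\label{thm:markov}
Let~$\mu$ be the indicator of a class~$\Cl$ that is closed under subgraphs, disjoint unions, and Markov equivalence. If~$\Cl$ is one of the classes~$\De_\Delta$ or~$\Br_b$, then a best network in~$\Cl$ with a given topological ordering can be found in polynomial time. Otherwise, this task is NP-hard, and \LS{d} is NP-hard for~$r=0$ and every distance~$d$.
\end{theorem}
\begin{proof}
For~$\De_\Delta$, each vertex takes its best parent set of size at most~$\Delta$ among its predecessors. For~$\Br_b$, use Proposition~\ref{prop:degree}. In all other cases, Proposition~\ref{prop:markov} gives a $0$-switch, and Proposition~\ref{prop:reduction} applies.
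\end{proof}

Together with Theorems~\ref{thm:gkm} and~\ref{thm:main} and Proposition~\ref{prop:degree}, this yields a trichotomy.

\begin{corollary}
Let~$\mu$ and~$\Cl$ be as in Theorem~\ref{thm:markov}, where~$\Cl$ is not the class of matchings. Parameterized by~$r$, the problem \LS{\Inv} is
\begin{enumerate}[\normalfont(a)]
\item solvable in randomized FPT time if~$\Cl=\De_\Delta$ for some~$0\le\Delta\le\infty$,
\item in XP and \Wone-hard if~$\Cl=\Br_b$ for some integer~$b\ge2$, and
\item NP-hard for~$r=0$ in all other cases.
\end{enumerate}
\end{corollary}

Unless~$\mathrm{P}=\mathrm{NP}$, closure under Markov equivalence cannot be dropped from Theorem~\ref{thm:markov}. Consider the DAGs in~$\De_2$ in which no two vertices have the same pair of parents. With a known ordering, learning in this class is a weighted bipartite matching problem between vertices and pairs. Theorem~\ref{thm:main} shows that local search is nevertheless \Wone-hard for it.

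Finally, we turn to arbitrary costs on the moralized graph.

\begin{theorem}\label{thm:moral}
Let~$\mu$ be a cost function that permits two parents, depends only on the moralized graph, and is not identically zero. Then \LS{d} is NP-hard for~$r=0$ and every distance~$d$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:reduction}, it suffices to show that there is a $0$-switch. Suppose that there is none. By Proposition~\ref{prop:markov}, we have~$\Cl_\mu=\De_\Delta$ with~$\Delta\ge2$.

We first show that~$\Delta=\infty$. Otherwise, take~$\Delta+2$ sources and add a sink for each pair of them. This DAG is admissible. Making one of the sources a child of all the others leaves the moralized graph unchanged, but creates in-degree~$\Delta+1$. This is a contradiction, so all costs are finite.

Next, let~$G$ and~$G'$ be DAGs on the same vertex set~$V$, with ports in~$V$ and generic prices. Add an isolated vertex~$x$ to both. Setting~$x\leftarrow V$ changes each response in at most two ports by Lemma~\ref{lem:stable}(a). Afterwards the responses coincide, since the moralized graphs coincide for every set of added sinks. Thus, the responses of~$G$ and~$G'$ differ in at most four ports.

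If some marginal cost~$\partial_Q(G)$ differed from~$\partial_Q(G')$, then five disjoint copies of each DAG, with one port per copy priced between the two values, would violate this bound. Taking~$G'$ arcless gives~$\partial_Q(G)=g(|Q|)$. Hence~$\mu$ is modular.

A complete DAG on~$n$ vertices has the same moralized graph as a vertex with~$n-1$ private parents. Thus~$g(0)+\dots+g(n-2)=0$ for all~$n\ge2$, and~$\mu$ is identically zero. This is a contradiction.
\end{proof}

\section{Conclusion}

We showed that, among the cost functions that permit two parents, sums of parent set weights are the only ones for which local search within inversions distance~$r$ escapes \Wone-hardness. We also determined which classes closed under subgraphs, disjoint unions, and Markov equivalence can be learned in polynomial time with a known ordering, assuming~$\mathrm{P}\ne\mathrm{NP}$.

Several questions remain. First, we have not classified the nonmodular cost functions whose admissible DAGs are exactly the branchings. New algorithms can be expected there. For example, let~$\mu$ count the arcs of a branching minus its components that contain an arc. If one arc leaving the root of each such component is viewed as an undirected edge, then maximizing score minus cost becomes the optimum matching forest problem, which Giles~\cite{G82} solved in polynomial time.

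Second, Theorem~\ref{thm:markov} invites an extension to classes that are not closed under Markov equivalence. Claim~\ref{cl:matroid} suggests that matroids on parent sets will play a role. Third, it would be interesting to know which of the lower bounds persist for scores such as BIC or BDeu that are computed from data. Finally, our reduction uses budget~$k=0$ for indicators, but may use a large budget for other cost functions. A classification for the combined parameter~$r+k$ is therefore open.

\end{document}
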